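# Tree Sizes of Assignment and Partial-Ordering Based ILP Models versus Branch-and-Price for the Vertex Coloring Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vertex coloring problem, the vertices of a graph must be partitioned into as few stable sets as possible. Jabrayilov and Mutzel observed that, on sparse graphs, the assignment and partial-ordering based ILP models beat branch-and-price despite much weaker LP bounds. We study how large this advantage can be. We compare smallest search trees without cutting planes. The compact models use variable branching and a precolored maximum clique, and branch-and-price uses Zykov branching.

Consider a connected graph with $N$ vertices, chromatic number $\chi$ and clique number $\omega<\chi$. We show that a tree with $S$ leaves for the assignment model yields a branch-and-price tree with at most $((N+1)S)^{\chi-\omega}$ leaves. For the partial-ordering based models, the exponent grows by a factor of at most $\log_2\chi$. Graphs whose average degree is bounded in terms of $\chi$ show that the first exponent is optimal up to a constant factor. The same holds for the second if $\chi-\omega\le\chi^{1-\varepsilon}$ for a fixed $\varepsilon>0$ and the clique is precolored in a suitable order.

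## 1 Introduction

A coloring of a graph $G=(V,E)$ is *proper* if the two ends of every edge have different colors. The vertex coloring problem is to compute the chromatic number $\chi$, the least number of colors in a proper coloring. Two kinds of integer linear programming (ILP) models are widely used for it.

*Explicit coloring models* have variables for pairs of a vertex and a color. They include the assignment model [14] and the pure and hybrid partial-ordering based models [8, 9]. They are compact and can be given directly to an ILP solver, but their LP bounds are weak.

The *set covering model* has a variable for each stable set and is solved by branch-and-price [6, 11, 13, 17]. Its LP bound is the fractional chromatic number, and it has no color symmetry. Its standard branching rule, named after Zykov [18] or after Ryan and Foster, decides whether two vertices get the same color.

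Jabrayilov and Mutzel [9] strengthened the partial-ordering based models and asked, in their question (Q3), how these compare with the stable set approaches. Of 53 DIMACS graphs with density at most 0.1, their best model solved 43, while the branch-and-price code of [6] solved 22. Further experiments appear in [4]. Such an advantage could come entirely from cheaper nodes and from solver technology. We ask whether the explicit models can also have much smaller search trees, and how much smaller.

The closest earlier work concerns single branching schemes or other pairs of schemes. McDiarmid [12] proved lower bounds for Zykov trees of random graphs, and Beame et al. [2] proved resolution lower bounds for coloring sparse random graphs. Hwang and Mitchell [7] separated 2-way from $d$-way branching in constraint satisfaction. We know of no earlier simulation of the explicit models by Zykov branch-and-price, and of no superpolynomial separation in their favor.

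*Our contribution.* All results concern smallest trees without cutting planes. The explicit models branch on variables and have a maximum clique precolored. The set covering model uses Zykov branching. Let $N=|V|$ and $\gamma=\chi-\omega\ge1$.

- We turn a tree with $S$ leaves into a branch-and-price tree with at most $((N+1)S)^{\gamma}$ leaves for the assignment model, and at most $((N+1)S^{\log_2\chi})^{\gamma}$ leaves for the partial-ordering based models. Both bounds are quasi-polynomial in $N$ and $S$.
- We construct graphs of average degree $O(\chi^3\log^2\chi)$ that require the exponent $\Omega(\gamma)$ in the first case. With a suitable precoloring order they require $\Omega(\gamma\log(\chi/\gamma))$ in the second. A gap remains in the second case when $\gamma=\chi^{1-o(1)}$.
- Among these graphs are some on which the explicit models need only $2^{O(N/\chi)}$ leaves, whereas branch-and-price needs $2^{\Omega(N)}$.
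- On those graphs, adding $\gamma-1$ redundant vertices shrinks the smallest branch-and-price tree to $2^{O(N/\chi)}$ leaves.

The construction rests on a known contrast. Independent subproblems can multiply tree sizes when their objective values add up [1], whereas refuting one of them suffices to prove infeasibility [5]. We also use sparse random blow-ups in the style of Nešetřil and Rödl [15], local sparsity as in [2], and the Prover–Delayer argument of Pudlák and Impagliazzo [16] in the weighted form of Beyersdorff, Galesi and Lauria [3]. The constants are large, and we make no claim about running times in practice.

*Outline.* Section 2 fixes the notation. Section 3 recalls the models and defines their search trees. Section 4 contains the simulation, the construction and the resulting comparison.

## 2 Notations

We write $[j]=\{1,\dots,j\}$, and $\mathbf 1[P]$ for the truth value of a statement $P$. The fractional chromatic number is $\chi_f$. Throughout, $G=(V,E)$ is connected, $N=|V|$, $\chi\ge3$ and
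$$k:=\chi-1 .$$
We fix a clique $Q$ with $2\le|Q|\le k$ and a vertex $q\in Q$, and put $\gamma:=\chi-|Q|$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## 3 Explicit coloring and set covering models

### 3.1 Assignment and partial-ordering based models

Let $H\ge\chi$. In the constraints below, $v$ ranges over $V$, $uv$ over $E$, and $i$ over all indices in $[H]$ for which the variables exist. The assignment model has binary variables $x_{v,i}$ and $w_i$:
$$
\text{ASS:}\quad \min\sum_i w_i\quad\text{s.t.}\quad \sum_i x_{v,i}=1,\quad x_{u,i}+x_{v,i}\le w_i,\quad w_i\le\sum_v x_{v,i},\quad w_i\le w_{i-1}.
$$

The partial-ordering based models have binary variables $g_{i,v}$, which state that the color of $v$ exceeds $i$. Put $x_{v,1}:=1-g_{1,v}$ and $x_{v,i}:=g_{i-1,v}-g_{i,v}$ for $i\ge2$. The strongest pure model of [9] is
$$
\begin{aligned}
\text{POP2:}\quad \min\ &1+\sum_i g_{i,q}\\
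\text{s.t. }\ &g_{H,v}=0,\qquad x_{v,i}\ge0,\qquad g_{i,v}\le g_{i,q},\\
&x_{u,1}+x_{v,1}\le g_{1,q},\qquad x_{u,i}+x_{v,i}\le g_{i-1,q}\quad(i\ge2),\\
&g_{i,v}\le g_{i+1,q}\quad(qv\in E).
\end{aligned}
$$
POP1 omits the last line. POP also replaces the right-hand sides of the edge constraints by 1. The hybrid models POPH, POPH1 and POPH2 keep the $x_{v,i}$ as additional binary variables. We call these six models the *PO models*.

As in [9], the vertices of $Q\setminus\{q\}$ are precolored with $1,\dots,|Q|-1$. In ASS we also give $q$ the color $|Q|$.

A *tree* for an explicit model $M$ is a binary tree in which each inner node fixes one variable to 0 in one child and to 1 in the other. At every leaf, the LP relaxation with the fixings on the path must be infeasible or have value greater than $k$. Let $S_M$ be the least number of leaves of such a tree, for the given $H$, $Q$, $q$ and precoloring.

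### 3.2 The set covering model

A *Zykov tree* has $G$ at its root. Each inner node chooses two non-adjacent vertices of its graph. One child identifies them (answer *same*), and the other joins them by an edge (answer *differ*).

The set covering LP at a node with graph $G'$ has value $\chi_f(G')$. Its columns are the stable sets of $G$ that contain both or neither vertex of each *same* pair, and at most one vertex of each *differ* pair. At every leaf we require $\chi_f(G')>k$. Let $Z(G)$ be the least number of leaves of a Zykov tree.

## 4 Branch-and-Bound Results

### 4.1 Simulation by the set covering model

Fix $j$ with $|Q|\le j\le k$. A map $c\colon V\to[j]$ gives the variables the values
$$x_{v,i}=\mathbf 1[c(v)=i],\qquad g_{i,v}=\mathbf 1[c(v)>i],\qquad w_i=\mathbf 1[i\le j].$$
So each variable is either constant or equal to $\mathbf 1[c(v)\in A]$ for a vertex $v$ and a set $\emptyset\ne A\subsetneq[j]$.

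A *$j$-list assignment* gives each vertex a nonempty list $\Lambda(v)\subseteq[j]$. The list of a precolored vertex consists of its color, and in the PO models $\Lambda(q)=\{j\}$. The assignment *fits* a tree node if every map $c$ with $c(v)\in\Lambda(v)$ for all $v$ satisfies the fixings on the path to that node.

**Lemma 1.** Suppose that a $j$-list assignment fits a node and satisfies the following.

1. There is no edge $uv$ with $\Lambda(u)=\{i\}\subseteq\Lambda(v)$.
2. For each $i\in[j]$ we have $\sum_{v:\,i\in\Lambda(v)}1/|\Lambda(v)|\ge1$.

Then the node is not a leaf.

*Proof.* Choose each $c(v)$ uniformly from $\Lambda(v)$ and take the expected values of the variables. This point satisfies the fixings and has objective value $j\le k$.

By condition 1, $x_{u,i}+x_{v,i}\le1$ on every edge: if one term is 1 then the other is 0, and otherwise both are at most $1/2$. Together with condition 2, this gives feasibility for ASS.

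In the PO models, $g_{i,q}=1$ for $i<j$, and $g_{i,v}=0$ for all $v$ and $i\ge j$. Every neighbor $v$ of $q$ has $g_{j-1,v}=x_{v,j}=0$. As $j\ge2$, all constraints of POP2 hold, and hence so do those of the other PO models. ∎

We describe Zykov trees by strategies that ask whether two vertices have equal colors in an unknown proper coloring with any number of colors. A question about identified or adjacent vertices has a known answer and is skipped. Every other question is a Zykov branching. If two vertices differ in all colorings consistent with the answers, then they are adjacent in the current graph.

Put $\beta:=1$ for ASS and $\beta:=\log_2k$ for the PO models.

**Lemma 2.** Let $|Q|\le j\le k$. Suppose that the vertices $y_1,\dots,y_j$ include $Q$ and are known to have pairwise different colors. Then a strategy with at most $(N+1)S_M^{\beta}$ outcomes finds a vertex known to differ from all of them.

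*Proof.* Number the $y_i$ so that the lists $\Lambda(y_i)=\{i\}$, with $\Lambda(v)=[j]$ for all other vertices, form a $j$-list assignment. We walk down a smallest tree for $M$ and maintain two properties:

- The lists fit the current node.
- If $i\notin\Lambda(v)$, then $v$ is known to differ from $y_i$.

As soon as a list becomes empty, we have found the desired vertex and stop.

*Inner nodes.* If the branching variable is constant, move to the corresponding child. Otherwise it is $\mathbf 1[c(v)\in A]$, and the two children correspond to $A$ and $[j]\setminus A$. In ASS let $B:=A$, which is a singleton. In the PO models let $B$ be the one of these two sets whose subtree has fewer leaves, breaking ties arbitrarily.

Compare $v$ with $y_i$ for each $i\in B\cap\Lambda(v)$ in turn. On the answer *same*, set $\Lambda(v):=\{i\}$ and move to the child of $B$. If no answer is *same*, remove $B$ from $\Lambda(v)$ and move to the other child. Both properties are preserved.

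By induction, a subtree with $S$ leaves produces at most $S^\beta$ walks. For ASS this is clear, because no subtree is entered twice. In the PO models, let the children have $S_1\le S_2$ leaves. The number of walks is at most
$$(k-1)S_1^\beta+S_2^\beta\le(S_1+S_2)^\beta .$$
The inequality holds because $(k-1)z^\beta+(1-z)^\beta$ is convex and equals 1 at $z=0$ and at $z=1/2$.

*Leaves.* While there is an edge $uv$ with $\Lambda(u)=\{i\}\subseteq\Lambda(v)$, compare $u$ with $y_i$. The answer *differ* empties $\Lambda(u)$. On the answer *same*, remove $i$ from the lists of all neighbors of $u$. Each vertex $u$ is treated at most once, so there are at most $N+1$ outcomes.

Suppose that this loop ends without an empty list. Then condition 1 of Lemma 1 holds, and condition 2 holds because of the vertices $y_i$. This contradicts the fact that we are at a leaf. ∎

**Lemma 3.** Every explicit model satisfies $S_M\ge2^{\gamma-2}$.

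*Proof.* Assume $\gamma\ge3$. Consider $k$-list assignments in which some vertices have distinct singleton lists and all others have the list $R$ of unused colors. At the root we have such an assignment with $|R|=\gamma-1$. We show by induction from the leaves that a node fitted by such an assignment has at least $2^{|R|-1}$ leaves in its subtree.

This is trivial for $|R|=1$. For $|R|\ge2$, the list $R$ belongs to $N-k+|R|\ge|R|$ vertices, so the node is not a leaf by Lemma 1. If the lists determine the branching variable, they fit one child. Otherwise the variable is $\mathbf 1[c(v)\in A]$, where $\Lambda(v)=R$ and $A$ splits $R$. Give $v$ a color from $R\cap A$ or from $R\setminus A$, and remove this color from $R$. The two resulting assignments fit the two children. ∎

**Theorem 4.** For ASS and for every PO model $M$,
$$Z(G)\le\big((N+1)\,S_{\rm ASS}\big)^{\gamma},\qquad Z(G)\le\big((N+1)\,S_M^{\log_2k}\big)^{\gamma}.$$
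Each bound is quasi-polynomial in $N$ and the tree size that appears in it.

*Proof.* Apply Lemma 2 for $j=|Q|,\dots,k$. After these $\gamma$ rounds, the current graph contains a clique of size $k+1$, so $\chi_f>k$. The last statement follows from Lemma 3 and $k<N$. ∎

Each round starts again at the root of the explicit tree. The following construction shows that this repeated cost is unavoidable.

### 4.2 A family of sparse graphs

**Lemma 5.** Let $1\le t\le s$ and $D\ge(3s/t)\ln(es/t)$. Join two sets of $s$ vertices by $D$ independent uniformly random perfect matchings. With probability at least $1-e^{-t}$, any two $t$-subsets on opposite sides are joined by an edge.

*Proof.* A fixed pair of subsets is missed with probability at most $(1-t/s)^{tD}\le(es/t)^{-3t}$. There are at most $(es/t)^{2t}$ pairs. ∎

**Lemma 6.** There are constants $\Delta$, $n_0$ and $\delta>0$ such that, for every multiple $n\ge n_0$ of 36, some graph $F$ on $n$ vertices has the following properties.

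- **(F1)** Its maximum degree is at most $\Delta$.
- **(F2)** It has a proper coloring $\varphi\colon V(F)\to[7]$, and stable sets $I_1,\dots,I_9$ that cover every vertex exactly twice.
- **(F3)** After deleting any set of at most $n/72$ vertices, it is not 6-colorable.
- **(F4)** Every set of $j$ vertices with $1\le j\le\delta n$ spans fewer than $3j/2$ edges.

*Proof.* The Kneser graph $K(9,2)$ has the 36 two-element subsets of $[9]$ as vertices, with disjoint subsets adjacent. Its chromatic number is 7 [10]. Replace each vertex by a cloud of $s=n/36$ vertices, and each edge by $D=126$ random perfect matchings. This gives (F1) with $\Delta=21D$. It also gives (F2), where $I_\rho$ is the union of the clouds whose subset contains $\rho$.

By Lemma 5, with probability tending to 1, any two sets of $\lceil s/12\rceil$ vertices in adjacent clouds are joined by an edge. Delete at most $s/2$ vertices and color the rest with six colors. Every cloud has a color that occurs at least $s/12$ times in it. Two adjacent clouds share such a color, which gives a monochromatic edge. This proves (F3).

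Any $\ell\le s/2$ given pairs are all edges with probability at most $(2D/s)^\ell$. Put $\ell_j=\lceil3j/2\rceil$. For small $\delta$, the probability that (F4) fails is at most
$$\sum_{1\le j\le\delta n}\Big(\frac{en}{j}\Big)^j\Big(\frac{ej}{3}\cdot\frac{2D}{s}\Big)^{\ell_j}\le\sum_{j\ge1}\big(C\sqrt\delta\big)^j\le\frac12 ,$$
where $C=e(24eD)^{3/2}$. ∎

We may assume $\delta n_0\ge16$. Fix integers
$$m\ge1,\qquad r\ge r_0:=2\Delta+2,\qquad n\ge\max\{n_0,\ m\ln(mr)\},\qquad 36\mid n, \tag{1}$$
and put
$$p:=6(r+1),\qquad n':=(6r+1)n,\qquad h:=\Big\lceil\frac{n}{72\,m\ln(mr)}\Big\rceil,\qquad t:=\lceil h/m\rceil .$$

The graph $G$ consists of a vertex $q$ and $m$ disjoint *blocks*. Each block has $p$ colors of its own. These are six *groups* of $r$ *ordinary* colors each, and one *signal* color $\alpha_a$ for each group $a\in[6]$. The vertices of a block are:

- a *palette vertex* for each of its $p$ colors;
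- a *main vertex* $u$ for each $u\in V(F)$, whose list consists of the $6r$ ordinary colors;
- an *indicator* $u^c$ for each main vertex $u$ and each ordinary color $c$, with list $\{c,\alpha_a\}$, where $a$ is the group of $c$.

The $n'$ main vertices and indicators of a block are its *inner vertices*. The edges of $G$ are as follows.

1. The vertex $q$ and all palette vertices form a clique $Q$. Each inner vertex is adjacent to all of $Q$ except the palette vertices of the colors in its list.
2. Within a block, the main vertices induce $F$, and $u$ is adjacent to each $u^c$.
3. Within a block, $u^c$ and $v^{c'}$ are adjacent if $uv\in E(F)$ and $c\ne c'$ lie in the same group.
4. The inner vertices of any two blocks are joined by $\lceil(3n'/t)\ln(en'/t)\rceil$ perfect matchings. By Lemma 5, we can choose them so that any two $t$-sets on opposite sides are joined by an edge.

We precolor the palette vertices with $1,\dots,mp$ so that each group is an interval, and we identify the colors of the blocks with these numbers.

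Each block can be colored with its own $p$ colors and one extra color. If $\varphi(u)=a\le6$, give $u$ the first color $c$ of group $a$, and give $u^c$ the color $\alpha_a$. If $\varphi(u)=7$, give $u$ the extra color. Every remaining indicator $u^c$ gets the color $c$. With one further color for $q$, we obtain $\chi\le mp+m+1$.

### 4.3 Tree size of the explicit coloring models

**Lemma 7.** We have $\chi=mp+m+1$. Moreover, $S_M\le2^{O(n)}$ for every PO model $M$, and $S_{\rm ASS}\le r^{O(n)}$.

*Proof.* We build trees whose leaves are infeasible or have value greater than $mp+m$. This also proves the value of $\chi$, so we already write $k=mp+m$.

First branch on $w_{k+1}$ or $g_{k,q}$. The value 1 forces an objective value of at least $k+1$. The value 0 excludes all colors above $k$. In that child, branch until the color of $q$ is fixed, which gives at most $k$ outcomes.

Call the $m$ colors $mp+1,\dots,k$ *high*. If the color of $q$ is not high, the LP is infeasible. Otherwise scan the blocks one after another. For each inner vertex $v$, create one branch in which $v$ is not high, and one branch for each high color. ASS does this by branching on $x_{v,mp+1},\dots,x_{v,k}$. The PO models branch on $g_{mp,v}$ and, if it is 1, on the subsequent variables of $v$.

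Leave a block as soon as $h$ high vertices have been found in it. End the scan if a block is exhausted with fewer. The number of outcomes is at most
$$\Big(\sum_{i\le h}\binom{n'}{i}m^i\Big)^m\le\Big(\frac{en'm}{h}\Big)^{mh}=2^{O(n)},$$
since $en'm/h\le(mr)^{O(1)}$ and, by (1), $mh\le2n/\ln(mr)$.

**Case 1: every block has $h$ high vertices.** Each block then has a high color that occurs on $t$ of its inner vertices. There are $m$ blocks and $m$ high colors. So one of these colors is the color of $q$, or two of them coincide. Either way an edge constraint is violated.

**Case 2: some block has fewer than $h$ high vertices.** The edges to $Q$ force the LP to color every other inner vertex of this block from its list. Call a main vertex of the block *intact* if neither it nor any of its indicators is high. At most $h-1\le n/72$ main vertices are not intact.

In a PO model, branch on the thresholds between the groups to determine the group of each intact vertex. This gives at most $6^n$ outcomes. By (F3), two adjacent intact vertices $u,v$ lie in the same group $a$. Determine their colors $c,c'$, which gives $r^2$ outcomes. In ASS, determine the colors of all intact vertices at once, with at most $(6r)^n$ outcomes, and then choose $u$ and $v$ in the same way.

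If $c=c'$, the constraint for the edge $uv$ is violated. Otherwise the LP forces $x_{u^c,\alpha_a}=x_{v^{c'},\alpha_a}=1$, which violates the constraint for the edge $u^cv^{c'}$.

Since $kr^2\le2^{O(n)}$ by (1), the stated bounds follow. ∎

### 4.4 Tree size of the set covering model

The explicit trees search exhaustively in only one block on each path. We show that a Zykov tree must work through a constant fraction of all blocks.

**Lemma 8.** We have $\omega=mp+1$ and $Z(G)\ge r^{\delta mn/2688}$.

*Proof.* We define a random walk from the root of a given Zykov tree, and show that it reaches each leaf with small probability. We view each branching as a question about two non-adjacent vertices $y,z$ of $G$. If they lie in different blocks, we answer *differ*. The blocks are then treated separately. All choices not declared to be random follow a fixed rule.

**The state of a block.** We maintain a set $T$ of main vertices and an ordinary color $f(u)$ for each $u\in T$. We also maintain restrictions of two kinds:

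- A color $c$ may be *forbidden* at a main vertex $u$. This puts one token on $u$.
- Two main vertices may be *separated*, so that they must get different colors. This puts one token on each.

Initially $T$ is empty and there are no restrictions. With $\tau:=\lfloor r/2\rfloor$, the following hold between questions.

- **(I1)** The map $f$ obeys the restrictions, and neighbors in $F[T]$ have colors from different groups.
- **(I2)** Every main vertex outside $T$ has at most one $F$-neighbor in $T$ and fewer than $\tau$ tokens.

For $u\notin T$, a group is *blocked* if it contains the color of an $F$-neighbor of $u$ in $T$. An ordinary color $c$ is *allowed* for $u$ if its group is not blocked, it is not forbidden at $u$, and $u$ is not separated from a vertex of $T$ with color $c$.

An *admissible assignment* $\Phi$ gives each main vertex a set of colors such that:

- $\Phi(u)=\{f(u)\}$ for $u\in T$;
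- for $u\notin T$, the possibly empty set $\Phi(u)$ consists of allowed colors, at most one from each group;
- vertices that are adjacent in $F$ or separated get disjoint sets.

We extend $\Phi$ to the whole block. A palette vertex gets the singleton of its color. An indicator $u^c$ with $c$ in group $a$ gets $\{\alpha_a\}$ if $c\in\Phi(u)$, and $\{c\}$ otherwise. Our third invariant is:

- **(I3)** Every admissible $\Phi$ gives equal sets to each *same* pair and disjoint sets to each *differ* pair of the block.

For an admissible $\Phi$, the only edges of the block whose ends can share a color are the edges $u^cv^{c'}$. This happens only if $u$ and $v$ both lie outside $T$ and have colors from a common group.

**Answering a question.** Call a vertex *open* if it is a main vertex $u\notin T$, or an indicator $u^c$ with $u\notin T$ and $c$ allowed for $u$. Every other vertex of the block is *fixed*: it has the same single color in all admissible assignments.

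If $y$ and $z$ are both fixed, we answer according to their colors. If their sets are disjoint in every admissible assignment, we answer *differ*. Otherwise, up to exchanging $y$ and $z$, one row of the following table applies. In it, $u$ and $v$ are distinct main vertices outside $T$, and $y$ is open. The vertex $z$ is open unless stated otherwise.

| $y$ | $z$ | cheap move | expensive move |
|---|---|---|---|
| $u$ | fixed, with a color $c$ allowed for $u$ | forbid $c$ at $u$ | assign $c$ to $u$ |
| $u^c$ | fixed, with a color from the list of $u^c$ | forbid $c$ at $u$ | assign $c$ to $u$ |
| $u$ | $v$, not separated from $u$, with some $c$ allowed for both | separate $u$ and $v$ | assign $c$ to $u$ and $v$ |
| $u$ | $v^c$, with $c$ allowed for $u$ | forbid $c$ at $u$ | assign $c$ to $u$, forbid $c$ at $v$ |
| $u^c$ | $v^c$ | forbid $c$ at $u$ and $v$ | assign $c$ to $u$, forbid $c$ at $v$ |
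| $u^c$ | $v^{c'}$, with $c'\neq c$ in the same group | forbid $c$ at $u$ | assign $c$ to $u$ and $c'$ to $v$ |

The case $u=v$ does not arise, because $u$ is adjacent to its indicators, and two indicators of $u$ never share a color. In rows 3 and 6 we have $uv\notin E(F)$, since $y$ and $z$ are not adjacent.

In every row, each move determines the answer, and the two moves give opposite answers. We make the expensive move with probability $r^{-1/2}$, and the cheap move otherwise.

**Restoring the invariants.** The vertices that have just been assigned a color or have just reached $\tau$ tokens become *seeds*. There are at most two per move. We add them to $T$. Then, as long as some main vertex outside $T$ has at least two $F$-neighbors in $T$, we add it too.

Suppose that the block has had $\sigma$ seeds so far, with $1\le\sigma\le\delta n/4$. If the number of other vertices in $T$ reached $3\sigma$, then $T$ would have $4\sigma$ vertices and at least $6\sigma$ edges, contrary to (F4). Hence $|T|<\delta n$.

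By (F4), we can order the new vertices without an assigned color so that each has at most two earlier neighbors in this order. Each also has at most one neighbor in the old set $T$, and at most two neighbors that were just assigned a color. When its turn comes, some group is therefore unused by its colored neighbors. Its at most $\tau<r$ tokens exclude at most one color each, so we can give it a color from that group.

This restores (I1) and (I2). Every assignment that is admissible now was also admissible before, and it respects the new answer. Thus (I3) holds as well.

**Finishing a block.** A block is *finished* as soon as it has at least $\delta n/8$ seeds. At that moment it has at most $\delta n/8+2\le\delta n/4$ seeds, as required above.

We then choose an admissible $\Phi$ in which all sets are singletons. This can be done greedily, because every main vertex outside $T$ has an unblocked group and $\tau+\Delta<r$. For each $u\notin T$ with $\Phi(u)=\{c\}$ and $c$ in group $a$, we recolor $u^c$ with a new color $(a,\varphi(u))$. The result is a proper coloring of the block with at most $p+42$ colors.

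The recoloring only splits color classes, so it respects all *differ* answers. No recolored vertex $u^c$ belongs to a *same* pair. Indeed, replacing $\Phi(u)$ by $\emptyset$ gives another admissible assignment, which differs from $\Phi$ only on the adjacent vertices $u$ and $u^c$. A *same* pair containing $u^c$ would then contradict (I3).

We answer all later questions within the block according to this coloring.

**The LP value.** An unfinished block has a fractional coloring of weight $p$ that respects all answers. To see this, define an admissible assignment $\Phi_\rho$ for each $\rho\in[9]$. Every $u\in I_\rho\setminus T$ greedily receives one color from each of its at least five unblocked groups. All other main vertices outside $T$ receive $\emptyset$.

Since $I_\rho$ is stable, the $p$ color classes of $\Phi_\rho$ are stable. By (I3) they are columns of the current LP. Give each of these $9p$ classes the weight $1/9$. By (F2), a main vertex outside $T$ is covered with weight at least $2\cdot5/9>1$. Every other vertex of the block is covered with weight 1.

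Hence, when $b$ blocks are finished, the current graph $G'$ satisfies
$$\chi_f(G')\le1+mp+42b .$$
At the root this shows $\omega=|Q|=mp+1$. At a leaf we have $\chi_f(G')>mp+m$, and so $b\ge m/42$. The total number of seeds over all blocks is then
$$\sigma^*\ge\delta mn/336 .$$

**Counting the leaves.** A leaf determines the sequence of moves that leads to it. Suppose that it consists of $X$ expensive and $Y$ cheap moves. The expensive moves create at most $2X$ seeds. Every seed created by a cheap move carries $\tau$ tokens, and at most $2(X+Y)$ tokens are placed in total. Therefore
$$\sigma^*\le2X+2(X+Y)/\tau\le4X+2Y/\tau .$$
Since $4\tau\ge r\ge\sqrt r\,\ln r$, the probability of reaching the leaf is
$$r^{-X/2}\big(1-r^{-1/2}\big)^Y\le r^{-X/2-Y/(4\tau)}\le r^{-\sigma^*/8}\le r^{-\delta mn/2688}.$$
The probabilities of the leaves sum to 1, which proves the lemma. ∎

### 4.5 Size-relationship

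Combining Lemmas 7 and 8 gives the counterpart of Theorem 4.

**Theorem 9.** For all $m,r,n$ satisfying (1), there is a graph $G$ with $N=\Theta(mrn)$ vertices, $\chi=m(6r+7)+1$, $\gamma=\chi-\omega=m$ and average degree $O(\chi^3\log^2\chi)$ that has the following property. For a suitable maximum clique $Q$, vertex $q$ and precoloring order, every PO model $M$ and every $H\ge\chi$,
$$S_M\le2^{O(n)},\qquad S_{\rm ASS}\le r^{O(n)},\qquad Z(G)\ge r^{\Omega(mn)}.$$
In particular,
$$Z(G)\ge(N\,S_{\rm ASS})^{\Omega(\gamma)},\qquad Z(G)\ge(N\,S_M)^{\Omega(\gamma\log(\chi/\gamma))}.$$

*Proof.* Only the degree bound and the last line remain to be checked. At most $\chi N$ edges meet $Q$. An inner vertex has $O(r)$ inner neighbors in its own block. Since $n'/t=O(rm^2\ln(mr))$, it has $O(rm^3\ln^2(mr))$ inner neighbors in the other blocks. The last line follows from $N\le2^{O(n)}$ and $\chi/\gamma=\Theta(r)$. ∎

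Thus the exponent in Theorem 4 is optimal up to a constant factor for ASS. For the PO models, it is optimal up to a factor $O(1/\varepsilon)$ in the range $\gamma\le\chi^{1-\varepsilon}$. For $\gamma=\Theta(\chi)$, our bounds leave their worst-case exponent between $\Omega(\chi)$ and $O(\chi\log\chi)$.

**Corollary 10.** For the trees of Section 3, the following hold for ASS and for every PO model. Statements 1 and 2 use the precoloring of Theorem 9.

1. For infinitely many $\chi$ there are arbitrarily large $\chi$-chromatic graphs of average degree $O(\chi^3\log^2\chi)$ with $S_M\le2^{O(N/\chi)}$ and $Z(G)\ge2^{\Omega(N)}$.
2. There are arbitrarily large graphs, not necessarily sparse, with $S_M\le2^{O(\sqrt{N\log N})}$ and $Z(G)\ge2^{\Omega(N)}$. So no polynomial in $N$ and $S_M$ bounds $Z(G)$.
3. For a graph $G$ from statement 1, let $G^+$ arise by adding $\gamma-1$ vertices that are adjacent exactly to each other and to $Q$. Then $\chi(G^+)=\chi(G)$ and $Z(G^+)\le2^{O(N/\chi)}$.
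4. There are arbitrarily large graphs with $Z(G)=1$ and $S_M\ge2^{N/10-2}$ for every choice of $Q$. So there is no quasi-polynomial simulation in the opposite direction.

*Proof.* For statement 1, take $r=r_0$, so that $n=\Theta(N/\chi)$. For statement 2, take in addition $n=\Theta(m\ln m)$ and let $m$ grow.

In statement 3, the new vertices extend $Q$ to a clique of size $k$, so the chromatic number does not change. The ASS tree of Lemma 7 never uses the constraints $w_i\le\sum_vx_{v,i}$. It therefore remains valid for $G^+$ with the larger clique precolored. Theorem 4 now applies with exponent 1.

For statement 4, replace each vertex of a 5-cycle by a clique of size $2j$, and each edge by a complete bipartite graph. Then $N=10j$, $\chi=\chi_f=5j$ and $\omega=4j$. Hence $Z(G)=1$, and Lemma 3 gives $S_M\ge2^{j-2}$. ∎

## References

1. A. Basu, M. Conforti, M. Di Summa, H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. *Math. Program.* 198, 2023.
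2. P. Beame, J. Culberson, D. Mitchell, C. Moore. The resolution complexity of random graph $k$-colorability. *Discrete Appl. Math.* 153, 2005.
3. O. Beyersdorff, N. Galesi, M. Lauria. A lower bound for the pigeonhole principle in tree-like resolution by asymmetric Prover–Delayer games. *Inform. Process. Lett.* 110, 2010.
4. D. Faber, A. Jabrayilov, P. Mutzel. SAT encoding of partial ordering models for graph coloring problems. arXiv:2403.15961, 2024.
5. M. Gläser, M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.
6. S. Held, W. Cook, E. C. Sewell. Maximum-weight stable sets and safe lower bounds for graph coloring. *Math. Program. Comput.* 4, 2012.
7. J. Hwang, D. G. Mitchell. 2-way vs. $d$-way branching for CSP. *CP 2005*, LNCS 3709.
8. A. Jabrayilov, P. Mutzel. New integer linear programming models for the vertex coloring problem. *LATIN 2018*; arXiv:1706.10191.
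9. A. Jabrayilov, P. Mutzel. Strengthened partial-ordering based ILP models for the vertex coloring problem. arXiv:2206.13678, 2022.
10. L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *J. Combin. Theory Ser. A* 25, 1978.
11. E. Malaguti, M. Monaci, P. Toth. An exact approach for the vertex coloring problem. *Discrete Optim.* 8, 2011.
12. C. McDiarmid. Determining the chromatic number of a graph. *SIAM J. Comput.* 8, 1979.
13. A. Mehrotra, M. A. Trick. A column generation approach for graph coloring. *INFORMS J. Comput.* 8, 1996.
14. I. Méndez-Díaz, P. Zabala. A branch-and-cut algorithm for graph coloring. *Discrete Appl. Math.* 154, 2006.
15. J. Nešetřil, V. Rödl. Chromatically optimal rigid graphs. *J. Combin. Theory Ser. B* 46, 1989.
16. P. Pudlák, R. Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. *SODA 2000*.
17. M. Zheng, R. Baldacci, F. Furini, Q. Wu. Advancing branch-and-price for graph coloring: new pricing strategies and benchmark results. arXiv:2606.08356, 2026.
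18. A. A. Zykov. On some properties of linear complexes. *Mat. Sbornik* 24, 1949.
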